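\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exam}[thm]{Example}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\scrM}{\mathscr{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\md}{\mathop{}\!\mathrm{d}}
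\newcommand{\bc}{\mathfrak{bc}}
\newcommand{\eps}{\varepsilon}

\title{Sharp sensitivity of barrier options in causal distributionally robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case price of a barrier option over the continuous martingale models within bicausal distance $\delta$ of a reference model, the transport cost being the quadratic variation. The barrier is polyhedral. The reference model need not be Markovian: we ask that its covariance be H\"older continuous in all moments and non-degenerate across the barrier, and that it does not exit through an edge. We prove that, for almost every maturity, the worst-case price exceeds the reference price by $(\Upsilon+o(1))\,\delta\sqrt{\log(1/\delta)}$, and we give $\Upsilon$ in closed form. The classical Wasserstein rate for such payoffs is $\delta^{2/3}$, so causality changes the order of model risk. For causal perturbations in $L^p$ we find the optimal rates, which have a phase transition at $p=2$. We also compute the constant when the alternative models may jump. For a single barrier in a smooth one-dimensional local volatility model, we show that exact calibration to all vanilla options leaves $\Upsilon$ unchanged. For European knock-out options in complete non-degenerate models, we reduce the problem at every radius to optimal stopping.
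\medskip

\noindent{\em Keywords}: distributionally robust optimization, sensitivity analysis, causal optimal transport, barrier options, first passage times.
\end{abstract}

\section{Introduction}

A pricing model is selected for its fit to liquid quotes and is then applied to contracts which are not quoted. Barrier options are the standard illustration of what can go wrong in the second step. Models which agree on vanilla prices can disagree widely on the price of a knock-out option \citep{cont06}, and the model-free bounds of \citet{bhr01} and \citet{co11} show how far this can go. An agent who has some confidence in a model needs a local answer: how much can the price move if the model is wrong by a small amount?

Distributionally robust optimization (DRO) makes this question precise. Let $\mu$ be the law of a continuous martingale $X$ in $\bbR^d$, and let $f$ be a payoff with maturity $T$. Following \citet{jo24}, we consider
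\begin{equation}\label{eq:V}
V(\delta)=\sup\bigl\{E_\nu[f(X)]:\nu\in\scrM(\cX),\ d_{\bc}(\mu,\nu)\le\delta^2\bigr\},\qquad
d_{\bc}(\mu,\nu)=\inf_{\pi\in\Pi_{\bc}(\mu,\nu)}E_\pi\bigl[[X-Y]_T\bigr],
\end{equation}
where $\scrM(\cX)$ is the set of continuous martingale laws and $\Pi_{\bc}$ is the set of bicausal couplings. This is the \emph{parabolic} regime of that paper, and it describes uncertainty about volatility. For the Wiener measure and a class of smooth payoffs, \citet{jo24} show that $V(\delta)-V(0)$ is linear in $\delta$ to first order. They interpret the slope as a nonparametric Greek.

Their result belongs to a line of work which starts with the static expansion of \citet{bdow21}. It includes the discrete-time results of \citet{bw23}, the martingale and marginal constraints of \citet{st24} and \citet{s26a}, the higher-order expansions of \citet{s26b}, and the drift and volatility balls of \citet{bnp23}. These expansions rest on derivatives of the objective. The stability estimates of \citet{bbbe20} concern Lipschitz claims. A barrier option is discontinuous, and none of these results applies to it.

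In this paper we determine the asymptotics of \eqref{eq:V} for barrier options. Let $\tau$ be the exit time from a convex polyhedron $D$, and let
\begin{equation}\label{eq:f}
f=F+G\,\1_{\{\tau>T\}},
\end{equation}
where $F,G$ are Lipschitz path functionals and $G$ is bounded. This covers one-touch and double no-touch options, up-and-out calls, and worst-of knock-in puts. Suppose that the covariance $a_t$ of $X$ is H\"older continuous in all moments and bounded below in the normal direction near $\partial D$, and that $X$ does not exit through an edge. Theorem~\ref{thm:main} states that for almost every $T$
\begin{equation}\label{eq:intro}
\lim_{\delta\to0}\frac{V(\delta)-V(0)}{\delta\sqrt{\log(1/\delta)}}=\Upsilon,\qquad
\Upsilon^2=\frac2\pi\,p_\tau(T)\,E_\mu\biggl[\frac{G(X)^2}{\la n,a_Tn\ra}\,\bigg|\,\tau=T\biggr].
\end{equation}
Here $p_\tau$ is the density of $\tau$, and $n$ is the unit normal to $\partial D$ at $X_\tau$. Thus the nonparametric Greek is infinite as soon as $\Upsilon>0$, and $\Upsilon$ takes its place. It depends only on the paths which reach the barrier exactly at maturity. No Markov property and no Malliavin differentiability is used, so rough volatility models with a floor and a cap are included.

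The rate in \eqref{eq:intro} is an effect of causality. In a classical $2$-Wasserstein ball the adversary sees the whole path and moves only the near misses. This is the solution found by \citet{bm19}, and for Brownian motion it has order $\delta^{2/3}$. A causal adversary has to pay before knowing whether the miss will be near. If $X$ reaches the barrier at time $T-s$ with normal variance $v$, then an inward shift $\beta$ saves the option with probability about $\beta\Delta$, where $\Delta=\sqrt{2/(\pi vs)}$. The natural candidate for the sensitivity is therefore the $L^2$ norm of $G\Delta$. Its square diverges like $\int\md s/s$, and the linearization stops being valid at $s\approx\delta$. For arbitrary causal perturbations of size $\delta$ in $L^p$, the same mechanism gives the optimal rates
\[
\delta^{2p/(p+2)}\quad(p<2),\qquad \delta\sqrt{\log(1/\delta)}\quad(p=2),\qquad \delta\quad(p>2),
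\]
see Theorem~\ref{thm:stab}. Each of them improves on the exponent $p/(p+1)$ which is available without causality \citep{avi09,bm19}.

We then vary the problem in three ways. First, we require the alternative models to have the same one-dimensional marginals as $\mu$ at all times. For a single barrier in a smooth one-dimensional local volatility model, Theorem~\ref{thm:cal} shows that the limit in \eqref{eq:intro} does not change. In that setting, no static position in vanilla options reduces model risk at leading order. Second, we let the alternative models jump. By Theorem~\ref{thm:jump}, $G^2$ is then replaced with $G^2+(G^+)^2$, so gap risk multiplies the constant of a nonnegative knock-out option by exactly $\sqrt2$. Third, for European knock-out options in complete non-degenerate models, Theorem~\ref{thm:exact} gives $V(\delta)$ for every $\delta>0$ through an optimal stopping problem under $\mu$.

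Some further works are close to ours. \citet{j24} proves a general duality for causal DRO, whose continuous-time form concerns the Cameron--Martin cost and leads to a path-dependent HJB equation. The blow-up of the hedge of a knock-out option near the barrier at maturity is well known, see \citet{ssw02}. In a model of illiquidity, \citet{pst12} observe that the integrated squared gamma of a digital option is infinite, and they bound the order of the resulting expansion. \citet{bgg17} control exit times of non-Markovian It\^o processes by the distance to the boundary, which is also our starting point. We know of no earlier sharp rate or constant for first passage payoffs in a causal ball.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:tools} develops the estimates on first passage times. Section~\ref{sec:main} contains the main results, examples and the plan of the proof. Sections~\ref{sec:proofs} and~\ref{sec:ext} give the proofs, and two auxiliary arguments are collected in Section~\ref{sec:aux}.

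\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Let $\cX=C_0([0,\infty);\bbR^d)$ be the space of continuous paths starting at $0$, and put $\|\omega\|_T=\sup_{t\le T}|\omega_t|$. We use $|\cdot|$ for the Euclidean norm and the associated operator norm. We write $E[Z;A]=E[Z\1_A]$ and $\|Z\|_p=E[|Z|^p]^{1/p}$. The set $\scrM(\cX)$ consists of the laws of continuous martingales which are square integrable at each time and have absolutely continuous quadratic variation. The trace of the quadratic variation is denoted by $[\,\cdot\,]$.

The domain is
\[
D=\{x\in\bbR^d:\ell_i(x)<0,\ i=1,\dots,m\},\qquad \ell_i(x)=\la n_i,x\ra-b_i,
\]
where $|n_i|=1$, $b_i>0$ and the $\ell_i$ are distinct. The first times at which $X$ and $Y$ are outside $D$ are denoted by $\tau$ and $\tau'$. Throughout, $f$ has the form \eqref{eq:f}, where $F$ and $G$ are Lipschitz for $\|\cdot\|_T$ and $G$ is bounded. We set $G_t=G(X_{\cdot\wedge t})$.

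\subsection{Causal optimal transport}
A coupling $\pi$ of $\mu$ and $\nu$, with coordinates $(X,Y)$, is \emph{causal} if, for every $t$, the path $Y_{\cdot\wedge t}$ is conditionally independent of $X$ given $X_{\cdot\wedge t}$. It is \emph{bicausal} if the same holds with $X$ and $Y$ exchanged, see \citet{las18} and \citet{abz20}. We equip $\pi$ with the usual augmentation of the joint filtration. If $\mu\in\scrM(\cX)$ and $\pi$ is causal, then $X$ is a martingale in this filtration. If also $\nu\in\scrM(\cX)$ and $\pi$ is bicausal, then so is $Y$, and $E[[X-Y]_T]=\|Y_T-X_T\|_2^2$.

We define $V(\delta)$ by \eqref{eq:V}, so that $V(0)=E_\mu[f(X)]$. The next result allows us to ignore bicausality when we construct perturbations, even though $f$ is discontinuous. It is proved in Section~\ref{sec:aux}.

\begin{prop}\label{prop:dense}
Let $\mu\in\scrM(\cX)$, and let $Y=\int_0^\cdot\Theta_t\md X_t$, where $\Theta$ is matrix valued and predictable in the augmented filtration of $X$. If $E[[X-Y]_T]<\delta^2$, then $V(\delta)\ge E[f(Y)]$.
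\end{prop}

\subsection{The reference model}
We fix $\mu\in\scrM(\cX)$, let $a_t$ be the density of the matrix-valued quadratic variation of $X$, and write
\[
R^i_t=\ell_i(X_t),\qquad v^i_t=\la n_i,a_tn_i\ra,\qquad \rho_t=\min_i(-R^i_t).
\]
For $t\le\tau$, $\rho_t$ is the distance from $X_t$ to $\partial D$.

\begin{asmp}\label{as:ell}
There are $\lambda,r_0>0$ such that $v^i_t\ge\lambda$ whenever $|R^i_t|\le r_0$.
\end{asmp}

\begin{asmp}\label{as:reg}
The following conditions hold.
\begin{enumerate}[(i)]
\item The process $a$ is continuous and $a_0$ is deterministic. There is $\alpha\in(0,1]$ such that, for all $k,H\ge1$, we have $\|a_t-a_s\|_k\le C_{k,H}|t-s|^\alpha$ for $s,t\le H$.
\item Almost surely on $\{\tau<\infty\}$, exactly one of the $R^i_\tau$ vanishes.
\end{enumerate}
\end{asmp}

By (i), the BDG inequality and Kolmogorov's criterion, the $\alpha/4$-H\"older norms of $X$ and $a$ on bounded intervals have moments of all orders.

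\begin{rmk}\label{rmk:edge}
Condition (ii) is automatic if $a$ is continuous and invertible. Indeed, localize so that $a$ and $a^{-1}$ are bounded, and take two hyperplanes $\{\ell_i=0\}$, $\{\ell_k=0\}$ which meet. Put $\Sigma=R^i+R^k$ and $Q=R^i/\Sigma\in(0,1)$ on $[0,\tau)$. The drift of $Q$ is at most $C\Sigma^{-2}$ in absolute value. Its quadratic variation has density at least $c\Sigma^{-2}$, because $n_i,n_k$ are linearly independent. For large $\beta$ the bounded process $e^{\beta Q}$ thus has drift at least $\Sigma^{-2}$. Hence $\int_0^\tau\Sigma_t^{-2}\md t<\infty$, so $\log|\Sigma|$ has a finite limit at $\tau$.
\end{rmk}

\begin{exam}
Let $X=\mathsf S-\mathsf S_0$, where $\md\mathsf S^k_t=\mathsf S^k_t\sigma^k_t\md W^k_t$ and $W$ has an invertible correlation matrix. Suppose that the $\sigma^k$ take values in a compact subset of $(0,\infty)$ and satisfy the conditions imposed on $a$ in (i). For instance, $\sigma^k$ may be a Lipschitz function of a Riemann--Liouville process with any Hurst index, correlated with $W$. Then both assumptions hold for barriers placed at positive levels on single assets or on baskets with nonnegative weights.
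\end{exam}

\section{Some tools for first passage times}\label{sec:tools}

In this section Assumption~\ref{as:ell} is in force. We work on any filtered probability space which satisfies the usual conditions and on which $X$ is a martingale with law $\mu$.

\subsection{Survival estimates}
We put $L=6/c_0$, where $c_0=\sqrt\lambda\wedge\frac{r_0}{2\sqrt T}$. The first estimate is a one-sided maximal inequality of weak type, in the spirit of \citet{bur75}.

\begin{lem}\label{lem:ruin}
Let $S\le\theta$ be stopping times with $S$ bounded. Let the index $i$ and the number $s\in(0,T]$ be $\cF_S$-measurable.
\begin{enumerate}[(a)]
\item On $\{|R^i_S|\le r_0/2\}$,
\[
P(\theta\ge S+s\,|\,\cF_S)\le\frac{L}{2\sqrt s}\,E\Bigl[\max_{S\le t\le\theta\wedge(S+s)}(R^i_t-R^i_S)\Bigm|\cF_S\Bigr].
\]
\item On $\{S\le\tau\}$, we have $P(\tau\ge S+s\,|\,\cF_S)\le L\rho_S/(2\sqrt s)$.
\end{enumerate}
\end{lem}

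\begin{proof}
All expectations are conditional on $\cF_S$. For (a) we may assume $\theta\le S+s$. From time $S$ on, let $N=R^i-R^i_S$, let $\bar N$ be its running maximum, and put $Q=\bar N-N$. Let $x=c_0\sqrt s\le r_0/2$ and $\theta'=\theta\wedge\inf\{t:Q_t=x\}$. Since $\int Q\md\bar N=0$, the process $Q^2-[N]$ is a local martingale. Hence
\[
E[Q_{\theta'}]=E[\bar N_{\theta'}]\le E[\bar N_\theta],\qquad E\bigl[[N]_{\theta'}\bigr]=E[Q_{\theta'}^2]\le xE[\bar N_\theta].
\]
Suppose $\theta=S+s$. If $Q_{\theta'}<x$ and $\bar N_\theta<x$, then $\theta'=\theta$ and $|N|<x$ on $[S,\theta]$, so $[N]_{\theta'}\ge\lambda s\ge x^2$. Thus one of the events $\{Q_{\theta'}\ge x\}$, $\{\bar N_\theta\ge x\}$, $\{[N]_{\theta'}\ge x^2\}$ occurs. Each has probability at most $E[\bar N_\theta]/x$, which proves (a).

If $\rho_S\le r_0/2$, then (b) follows from (a) with $\theta=\tau$ and $R^i_S=-\rho_S$. Otherwise its right-hand side exceeds $1$.
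\end{proof}

Sharp constants will come from the Dambis--Dubins--Schwarz theorem. After enlarging the space, there is a Brownian motion $W$, independent of $\cF_S$, such that $R^i_t-R^i_S=W(\int_S^tv^i_r\md r)$ for $t\ge S$. For $b\ge0$ and $y>0$, its running maximum satisfies
\begin{equation}\label{eq:bm}
b\sqrt{\frac2{\pi y}}\,e^{-b^2/(2y)}\le P(\bar W_y<b)=P(\bar W_y\le b)\le b\sqrt{\frac2{\pi y}}.
\end{equation}

\subsection{The disagreement event}
Given an adapted c\`adl\`ag process $Y$ with $Y_0=0$, we write
\[
M=Y-X,\qquad M^*=\|M\|_T,\qquad S=\tau\wedge\tau',\qquad \cD=\{S\le T<\tau\vee\tau'\}.
\]
On $\cD$ exactly one of the two processes is knocked out. Note that $\rho_S\le|M_S|$ on $\{S\le T\}$. The following bound involves the exit time of the reference process only.

\begin{prop}\label{prop:dis}
Let $z>0$, let $A\in\cF_S$ be a subset of $\{S\le T\}$, and put $\cN=\{\tau\le S+L^2\rho_S^2\}$. Then
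\[
P(\cD\cap A)\le\frac{L}{\sqrt T}E[M^*]+2P(|T-\tau|\le z)+2L\,E\biggl[\frac{M^*}{\sqrt{|T-\tau|}};\,A\cap\cN,\ z<|T-\tau|\le T\biggr].
\]
\end{prop}

\begin{proof}
The first term bounds the probability of $A\cap\{L^2\rho_S^2>T\}$, so we may assume $L^2\rho_S^2\le T$ on $A$.

On $A\cap\{\tau<\tau'\}$ the event $\cN$ holds. Choose $i$ with $R^i_\tau=0$. For $t<\tau'\wedge T$ we have $R^i_t\le\ell_i(Y_t)+|M_t|\le M^*$. If $T-\tau>z$, Lemma~\ref{lem:ruin}(a) with $\theta=\tau'$ gives
\[
P(\cD\,|\,\cF_S)\le L\,E[M^*|\cF_S]/\sqrt{T-\tau}.
\]

On $A\cap\{\tau'<\tau\}$ we have $\rho_S>0$, and Lemma~\ref{lem:ruin}(b) gives
\[
P(\cD\,|\,\cF_S)\le\zeta:=\frac{L\rho_S}{\sqrt{(T-S)\vee L^2\rho_S^2}},\qquad P(\cN\,|\,\cF_S)\ge\frac12.
\]
Hence $P(\cD\,|\,\cF_S)\le2E[\zeta\1_\cN|\cF_S]$. On $\cN$ we have $|T-\tau|\le(T-S)\vee L^2\rho_S^2\le T$, and so $\zeta\le1\wedge(LM^*/\sqrt{|T-\tau|})$. Adding the two cases proves the claim.
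\end{proof}

\subsection{Regular maturities}
We will need a constant $K$ such that
\begin{equation}\label{eq:K}
P(|T-\tau|\le s)\le Ks\quad\text{for all }s>0.
\end{equation}
By Lebesgue's differentiation theorem, such a constant exists for almost every $T$, whatever the law of $\tau$. Integration by parts then gives, for $e>0$ and $0<z<z'$,
\begin{equation}\label{eq:ibp}
E\bigl[|T-\tau|^{-e};\,z<|T-\tau|\le z'\bigr]\le K(z')^{1-e}+eK\int_z^{z'}s^{-e}\md s.
\end{equation}

\begin{defn}
Let $\Xi=(X_\tau,a_\tau,G_\tau)$. The maturity $T$ is \emph{regular} if \eqref{eq:K} holds and, as $s\downarrow0$, the measures $s^{-1}P(T-s<\tau\le T,\ \Xi\in\cdot\,)$ converge weakly to a finite measure $\fm(\md x,\md a,\md g)$ under which $x$ lies on exactly one hyperplane $\{\ell_i=0\}$. We then write $n(x)=n_i$.
\end{defn}

\begin{prop}\label{prop:reg}
Under Assumptions~\ref{as:ell} and~\ref{as:reg}, the law of $\tau$ has a density $p_\tau$ on $[0,\infty)$. Outside a Lebesgue null set which does not depend on $G$, every $T$ is regular and $\fm=p_\tau(T)\,P(\Xi\in\cdot\,|\,\tau=T)$.
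\end{prop}

The proof is in Section~\ref{sec:aux}.

\section{Sensitivity of barrier options}\label{sec:main}

\subsection{Causal stability of first passage events}
We begin with general causal perturbations. Here $Y$ need not be a martingale, and the reference volatility need not be continuous. For $\delta\in(0,1/2]$ let
\[
\omega_p(\delta)=\begin{cases}\delta^{2p/(p+2)}&\text{if }1\le p<2,\\ \delta\sqrt{\log(1/\delta)}&\text{if }p=2,\\ \delta&\text{if }2<p<\infty.\end{cases}
\]

\begin{thm}\label{thm:stab}
Let Assumption~\ref{as:ell} and \eqref{eq:K} hold. For every causal coupling with first marginal $\mu$ and $E[\|X-Y\|_T^p]\le\delta^p$,
\[
|P(\tau'\le T)-P(\tau\le T)|\le P(\cD)\le C\,\omega_p(\delta),
\]
where $C$ depends only on $p,\lambda,r_0,K$ and $T$. For the one-dimensional Wiener measure and $D=(-\infty,1)$, the supremum of the left-hand side over these couplings has exact order $\omega_p(\delta)$ as $\delta\to0$.
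\end{thm}

\subsection{The sharp expansion}
For a regular maturity and $j=1,2$ we define
\begin{equation}\label{eq:ups}
\Upsilon_j^2=\frac2\pi\int\frac{\gamma_j(g)}{\la n(x),a\,n(x)\ra}\,\fm(\md x,\md a,\md g),\qquad\gamma_1(g)=g^2,\quad\gamma_2(g)=g^2+(g^+)^2.
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:ell} and~\ref{as:reg} hold, and let $T$ be regular. Then, as $\delta\to0$,
\[
V(\delta)=V(0)+\bigl(\Upsilon_1+o(1)\bigr)\,\delta\sqrt{\log(1/\delta)}.
\]
In particular, \eqref{eq:intro} holds for almost every $T$ and all payoffs \eqref{eq:f}.
\end{thm}

Replacing $f$ with $-f$ shows that the lowest price in the ball has the same expansion with the opposite sign.

\begin{rmk}
The asymptotically worst models are explicit, see \eqref{eq:Y}. They agree with $\mu$ until shortly before maturity. After that they rescale the normal component of $\md X$ by a factor close to $1$, whose deviation from $1$ is proportional to the gamma of a no-touch option in a Bachelier model with frozen volatility.
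\end{rmk}

\begin{exam}
Consider an up-and-out call in the Black--Scholes model with volatility $\sigma_0$, spot $s_0$, strike $\mathsf K$ and barrier $\mathsf B>s_0\vee\mathsf K$. Every maturity is regular. With $l=\log(\mathsf B/s_0)$,
\[
\Upsilon_1=\frac{\mathsf B-\mathsf K}{\sigma_0\mathsf B}\sqrt{\frac{2p_\tau(T)}\pi},\qquad
p_\tau(T)=\frac{l}{\sigma_0\sqrt{2\pi T^3}}\exp\Bigl(-\frac{(l+\sigma_0^2T/2)^2}{2\sigma_0^2T}\Bigr).
\]
The vega of this option is finite. Varying $\sigma_0$ alone therefore misses the order of its model risk.
\end{exam}

\begin{rmk}
Theorem~\ref{thm:main} identifies the leading term only. If $\Upsilon_1=0$, it says that $V(\delta)-V(0)=o(\delta\sqrt{\log(1/\delta)})$ and gives no further information. The floor in Assumption~\ref{as:ell} is used in our proof, so the Heston and rough Bergomi models are covered only after their volatility has been truncated.
\end{rmk}

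\subsection{Extensions and further results}

\subsubsection*{Calibration to all vanilla options}
Let $V_{\rm cal}(\delta)$ be the supremum in \eqref{eq:V} restricted to those $\nu$ under which $X_t$ has the same law as under $\mu$, for every $t\ge0$.

\begin{thm}\label{thm:cal}
Let $d=1$, $D=(-\infty,b)$ and $G(\omega)=g(\omega_T)$. Let $\mu$ be the law of $\md X_t=\sigma(t,X_t)\md W_t$. Suppose that either $\sigma\in C_b^\infty$ with $\inf\sigma>0$, or $\sigma(t,x)=\sigma_0(s_0+x)$ with $\sigma_0,s_0>0$. Then every $T>0$ is regular, and
\[
\lim_{\delta\to0}\frac{V_{\rm cal}(\delta)-V(0)}{\delta\sqrt{\log(1/\delta)}}=\Upsilon_1=\frac{|g(b)|}{\sigma(T,b)}\sqrt{\frac{2p_\tau(T)}\pi}.
\]
\end{thm}

A static vanilla position with price zero under $\mu$ has price zero in every calibrated model. The worst-case value of the hedged option is therefore at least $V_{\rm cal}(\delta)$, even if the position is chosen as a function of $\delta$. The reason is that near the barrier most paths have already been knocked out. A small change to their volatility restores the marginals and does not affect the knock-out payoff.

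\subsubsection*{Gap risk}
Let $F$ and $G$ be defined, measurable and Lipschitz for $\|\cdot\|_T$ on c\`adl\`ag paths, with $G$ bounded. Let $V_{\rm jump}(\delta)$ be the supremum of $E[f(Y)]$ over all filtered probability spaces carrying a martingale $X$ with law $\mu$ and a c\`adl\`ag martingale $Y$ with $Y_0=0$ and $E[[X-Y]_T]\le\delta^2$.

\begin{thm}\label{thm:jump}
Under the assumptions of Theorem~\ref{thm:main},
\[
V_{\rm jump}(\delta)=V(0)+\bigl(\Upsilon_2+o(1)\bigr)\,\delta\sqrt{\log(1/\delta)}.
\]
\end{thm}

The proof shows that the increase is due to the jumps alone. If $Y$ is required to be continuous, the freedom to choose the filtration leaves the constant equal to $\Upsilon_1$.

\subsubsection*{An exact formula for every radius}
Let $\Gamma_t=\partial D$ for $t<T$, and $\Gamma_T=\overline D$. For $k>0$ we define
\[
g_k(t,x)=\sup_{z\in\Gamma_t}\bigl\{g(z)\1_D(z)-k|z-x|^2\bigr\}.
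\]

\begin{thm}\label{thm:exact}
Let $f=g(X_T)\1_{\{\tau>T\}}$ with $g$ bounded and Lipschitz. Suppose that $a$ is invertible $\md t\otimes\md\mu$-a.e., and that every square integrable martingale in the augmented filtration of $X$ is a constant plus a stochastic integral against $X$. Then, for every $\delta>0$,
\begin{equation}\label{eq:exact}
V(\delta)=\inf_{k>0,\ y\in\bbR^d}\Bigl\{k(\delta^2+|y|^2)+\sup_{\theta\le T}E_\mu\bigl[g_k(\theta,X_\theta+y)\bigr]\Bigr\},
\end{equation}
where $\theta$ runs over the stopping times of $X$.
\end{thm}

Assumptions~\ref{as:ell} and~\ref{as:reg} are not needed here. The multiplier $k$ plays the same role as in \citet{bm19}. The martingale constraint contributes only the single vector $y$, because $D$ is convex.

\subsection{A general strategy of the proof}\label{sec:strategy}
We prepare the proofs of Theorems~\ref{thm:main} and~\ref{thm:jump}, and work under their assumptions. After scaling $f$, we may assume that $G$ is $1$-Lipschitz and $|G|\le1$. Then
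\begin{equation}\label{eq:split}
\bigl|f(Y)-f(X)-G(X)(\1_{\{\tau'>T\}}-\1_{\{\tau>T\}})\bigr|\le CM^*.
\end{equation}
We fix $\eta\in(0,1/4)$ and $0<\kappa<(1\wedge\lambda)/2$, and put
\[
\Lambda=\log(1/\delta),\qquad u=\delta^{1-\eta},\qquad h=\delta^\eta.
\]
Constants $C$ do not depend on $\delta,\eta,\kappa$ or the perturbation $Y$. The symbol $o(1)$ denotes a deterministic quantity, independent of $Y$, which tends to $0$ as $\delta\to0$ with the other parameters fixed. All statements are for sufficiently small $\delta$.

Let $\cO$ be the event that $|X_t-X_s|<\kappa$ and $|a_t-a_s|<\kappa$ for all $s,t\in[T-h,T]$. The moment bounds on the H\"older norms give
\begin{equation}\label{eq:osc}
P(\cO^c)=O(\delta^k)\quad\text{for every }k.
\end{equation}
We will show that the leading term comes from exits with $T-S\in(u,h]$. In this window the volatility can be frozen, by \eqref{eq:osc}. Survival probabilities can also be linearized there, because $M^*\le\sqrt\delta=o(\sqrt u)$ outside an event of probability $O(\delta)$. The first lemma removes the other exit times.

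\begin{lem}\label{lem:outer}
If $\|M^*\|_2\le2\delta$, then $P(\cD,\ T-S\notin(u,h])\le C\delta(1+\sqrt{\eta\Lambda})$.
\end{lem}

\begin{proof}
We have $P(M^*\ge\sqrt\delta)\le4\delta$. Apply Proposition~\ref{prop:dis} with $z=\delta$ and
\[
A=\{S\le T,\ \rho_S\le\sqrt\delta,\ T-S\notin(u,h]\}.
\]
On $A\cap\cN$ we have $0\le\tau-S\le L^2\delta\le u/2$. Hence either $|T-\tau|\le u$ or $|T-\tau|>h/2$. The claim follows from the Cauchy--Schwarz inequality and \eqref{eq:ibp} with $e=1$, applied to the intervals $(\delta,u]$ and $(h/2,T]$.
\end{proof}

The logarithm arises as follows. For a bounded $w\ge0$, let $m_w(s)=E[w(\Xi);\,0\le T-\tau<s]$. Integration by parts and \eqref{eq:K} give
\[
E\Bigl[\frac{w(\Xi)}{T-\tau};\,u<T-\tau<h\Bigr]=\int_u^h\frac{m_w(s)}{s^2}\md s+O(1).
\]
Since $\log(h/u)=(1-2\eta)\Lambda$, the portmanteau theorem yields
\begin{equation}\label{eq:log}
\frac1\Lambda E\Bigl[\frac{w(\Xi)}{T-\tau};\,u<T-\tau<h\Bigr]\quad
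\begin{cases}\le(1-2\eta)\fm(w)+o(1)&\text{if $w$ is upper semicontinuous,}\\ \ge(1-2\eta)\fm(w)-o(1)&\text{if $w$ is lower semicontinuous.}\end{cases}
\end{equation}
The same holds for the window $(u/2,h]$. The second lemma transfers this estimate from $\tau$ to times chosen by the adversary.

\begin{lem}\label{lem:weight}
Let $\theta\le\tau$ be a stopping time, $A\in\cF_\theta$, and $i$ an $\cF_\theta$-measurable index. Suppose that $u\le T-\theta\le h$ and $|R^i_\theta|\le\sqrt\delta$ on $A$. Then, uniformly in these data,
\[
E\Bigl[\frac1{T-\theta};A\Bigr]\le C\Lambda,\qquad
\frac2\pi E\Bigl[\frac{\gamma_j(G_\theta)}{v^i_\theta(T-\theta)};A\Bigr]\le\bigl(\Upsilon_j^2+o(1)\bigr)\Lambda.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:ruin}(b), the event $\{T-\tau>(T-\theta)/2\}$ has conditional probability at least $1-L\sqrt{\delta/u}=1-o(1)$ on $A$. We may therefore restrict both expectations to this event, at the price of a factor $1+o(1)$. On it, $u/2<T-\tau\le T-\theta\le h$, and the first bound follows from \eqref{eq:ibp}.

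For the second bound, the contribution of $\cO^c$ is $o(1)$ by \eqref{eq:osc}. On $\cO$ we have $\gamma_j(G_\theta)/v^i_\theta\le w_\kappa(\Xi)+C\kappa$, where
\[
w_\kappa(x,a,g)=\max_{k\le m}\ \1_{\{|\ell_k(x)|\le2\kappa\}}\frac{\gamma_j(g)\wedge2}{\la n_k,an_k\ra\vee\lambda}.
\]
This function is bounded and upper semicontinuous. As $\kappa\downarrow0$, it decreases $\fm$-a.e.\ to the integrand in \eqref{eq:ups}. We apply \eqref{eq:log} and let $\kappa\downarrow0$, which is allowed because the statement does not involve $\kappa$.
\end{proof}

\section{Proofs of the asymptotic results}\label{sec:proofs}

\subsection{Causal stability}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
It suffices to treat small $\delta$. Let $p'$ be the conjugate exponent of $p$. Proposition~\ref{prop:dis} with $A=\{S\le T\}$ and H\"older's inequality give
\[
P(\cD)\le C\bigl(\delta+z+\delta I(z)\bigr),\qquad I(z)=\bigl\||T-\tau|^{-1/2}\1_{\{z<|T-\tau|\le T\}}\bigr\|_{p'}.
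\]
By \eqref{eq:ibp}, $I(z)$ is at most $C$ if $p>2$, at most $C\sqrt{\log(1/z)}$ if $p=2$, and at most $Cz^{1/2-1/p}$ if $p<2$. The last bound is trivial for $p=1$. We take $z=\delta$ in the first two cases and $z=\delta^{2p/(p+2)}$ in the third.

Now let $X$ be a Brownian motion and $D=(-\infty,1)$. For $p>2$ take $Y_t=X_t+\delta(1\wedge2t/T)$. Then
\[
P(\tau'\le T)-P(\tau\le T)\ge P\Bigl(\max_{[0,T/2]}X<1,\ 1-\delta\le\max_{[T/2,T]}X<1\Bigr)\ge c\delta.
\]
For $p<2$ let $A=\{\tau>T-z,\ \sqrt z\le1-X_{T-z}\le2\sqrt z\}$. By the reflection principle, $P(A)$ has exact order $z$. Take
\[
Y_t=X_t+3\sqrt z\,\1_A\bigl(1\wedge(t-T+z)^+/z\bigr).
\]
Then $Y\ge X$, and $\|M^*\|_p$ has order $z^{1/2+1/p}$. Given $A$, with a fixed positive probability we have $|X_t-X_{T-z}|<\sqrt z$ on $[T-z,T]$, and then $\tau'\le T<\tau$. The exit probability thus increases by at least $cz$. Both couplings are causal, because $Y$ is adapted to $X$. The case $p=2$ follows from Doob's inequality and Theorem~\ref{thm:main}, whose proof does not use this part.
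\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:jump}]
Let $Y$ be a c\`adl\`ag martingale with $Y_0=0$ and $\|M_T\|_2\le\delta$, so that $\|M^*\|_2\le2\delta$. Put $j=1$ if $Y$ is continuous and $j=2$ otherwise. Define
\[
A=\{u<T-S\le h,\ |M_S|<\sqrt\delta\},\qquad \cD'=\cD\cap\cO\cap\{M^*<\sqrt\delta\}.
\]
By \eqref{eq:split}, \eqref{eq:osc} and Lemma~\ref{lem:outer},
\begin{equation}\label{eq:up1}
E[f(Y)-f(X)]\le E\bigl[G(X)(\1_{\{\tau'>T\}}-\1_{\{\tau>T\}});\,A\cap\cD'\bigr]+\bigl(C\sqrt\eta+o(1)\bigr)\delta\sqrt\Lambda.
\end{equation}
On $A$ choose $i$ with $R^i_S=-\rho_S$, and set
\[
s=T-S,\qquad v=v^i_S,\qquad\Delta=\sqrt{\frac2{\pi vs}},\qquad Z=E\bigl[|M_T|^2\bigm|\cF_S\bigr]^{1/2}.
\]

\emph{Step 1: $Y$ exits first.} Work on $A\cap\{\tau'<\tau\}$. In the notation of \eqref{eq:bm}, the event $\cD'$ implies $\bar W_{(v-\kappa)s}\le\rho_S$. Since $\rho_S\le|M_S|\le Z$,
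\begin{equation}\label{eq:in}
P(\cD'|\cF_S)\le(1+C\kappa)\Delta Z.
\end{equation}

\emph{Step 2: $X$ exits first.} Work on $A\cap\{\tau<\tau'\}$, where $R^i_S=0$. The adversary may keep adjusting $M$ after time $S$, and we have to show that this brings no additional gain. Let
\[
\theta=T\wedge\inf\{t\ge S:\ell_i(Y_t)\ge0\text{ or }R^i_t\ge\sqrt\delta\}.
\]
Whenever $\ell_i(Y_t)<0$ we have $R^i_t<-\la n_i,M_t\ra$. In particular this holds on $[S,\theta)$, and $\theta=T$ on $\cD'$. We claim that
\begin{equation}\label{eq:over}
E[(R^i_\theta)^+|\cF_S]\le\sqrt j\,Z.
\end{equation}
If $M$ is continuous, then $(R^i_\theta)^+\le|M_\theta|$, and optional sampling gives \eqref{eq:over}. In general, put $N=-\la n_i,M\ra$. Then $N_S>0$ and $(R^i_\theta)^+\le\sup_{[S,T]}N$. By \citet{ds88}, the expected supremum of a square integrable martingale started at $0$ is at most the $L^2$ norm of its terminal value. Hence
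\[
E\Bigl[\sup_{[S,T]}N\Bigm|\cF_S\Bigr]\le N_S+\sqrt{Z^2-N_S^2}\le\sqrt2\,Z,
\]
which proves the claim.

Now let $S'=S+\kappa s$. On $\cD'$ the process $R^i$ stays below $\sqrt\delta$ until $T$. We apply \eqref{eq:bm} at time $S'$ and obtain
\[
P(\cD'|\cF_S)\le(1+C\kappa)\,\Delta\,E\bigl[(\sqrt\delta-R^i_{S'})\1_{\{\theta>S'\}}\bigm|\cF_S\bigr].
\]
By optional sampling and \eqref{eq:over},
\[
E[-R^i_{S'}\1_{\{\theta>S'\}}|\cF_S]=E[R^i_\theta\1_{\{\theta\le S'\}}|\cF_S]\le\sqrt j\,Z.
\]
By Lemma~\ref{lem:ruin}(a) and Doob's inequality,
\[
\sqrt\delta\,P(\theta>S'|\cF_S)\le L\sqrt{\delta/(\kappa u)}\,Z=o(1)Z.
\]
Therefore
\begin{equation}\label{eq:out}
P(\cD'|\cF_S)\le\bigl(1+C\kappa+o(1)\bigr)\sqrt j\,\Delta Z.
\end{equation}

\emph{Step 3: conclusion.} On $\cD'$, the integrand in \eqref{eq:up1} is at most $G_S^-+\kappa$ in the situation of Step 1, and at most $G_S^++\kappa$ in that of Step 2. By \eqref{eq:in} and \eqref{eq:out}, its expectation is at most
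\[
\bigl(1+C\kappa+o(1)\bigr)\,E\Bigl[\Bigl(\sqrt{\gamma_j(G_S)}+2\kappa\Bigr)\Delta Z;\,A\Bigr]\le\bigl(\Upsilon_j+C\kappa+o(1)\bigr)\delta\sqrt\Lambda.
\]
The inequality uses Cauchy--Schwarz, $\|Z\1_A\|_2\le\delta$ and Lemma~\ref{lem:weight}. We let $\delta\to0$ and then $\kappa,\eta\to0$. This gives the upper bound for $V_{\rm jump}$. For $V$, each $\nu$ in the ball has a bicausal coupling with $\|M_T\|_2\le\delta+\delta^2$, and we apply the estimate with this radius and $j=1$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:jump}]
Take $j=1$ for the first theorem and $j=2$ for the second. We may assume $\Upsilon_j>0$. Fix $c\in(0,1/\Upsilon_j)$ and $0<r<1\wedge r_0/2$, take $\kappa<r/2$, and put
\[
\eps=c\delta/\sqrt\Lambda,\qquad t_0=T-h,\qquad t_1=T-u.
\]
Note that $\eps/u\to0$. Constants which may depend on $r$ are written $C_r$. Until Step 5 we work in the filtration of $X$.

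\emph{Step 1: the perturbation.} Let $B$ be the union of the disjoint events
\[
B_i=\{\tau>t_0,\ R^i_{t_0}>-r,\ R^k_{t_0}<-3r\text{ for }k\ne i,\ |a_{t_0}|\le1/r\}.
\]
On $B_i$ we write $R=R^i$, $n=n_i$, $g_0=G_{t_0}$ and $v_0=v^i_{t_0}\in[\lambda,1/r]$. For $t\in[t_0,t_1]$ we set
\[
\psi(t,x)=\sqrt{\frac2{\pi v_0(T-t)}}\exp\Bigl(-\frac{x^2}{2v_0(T-t)}\Bigr),\qquad
N_t=\int_{t_0}^t\partial_x\psi(s,R_s)\md R_s,\qquad\beta_t=\eps g_0N_t.
\]
Off $B$, and before $t_0$, we put $N=\beta=0$. On $B$, let $\theta$ be the first time $t\ge t_0$ at which
\[
R_t\vee(R_t-\beta_t)=0,\quad\text{or}\quad|X_t-X_{t_0}|\vee|a_t-a_{t_0}|=\kappa,\quad\text{or}\quad t=t_1.
\]
Off $B$ let $\theta=t_0\wedge\tau$. Let $A\subseteq B$ be the event that the first condition holds at $\theta$. We define
\begin{equation}\label{eq:Y}
Y_t=X_t-\beta_{t\wedge\theta}\,n,\qquad\Delta=\1_A\sqrt{\frac2{\pi v_0(T-\theta)}}.
\end{equation}
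Since $\partial_t\psi+\frac{v_0}2\partial_x^2\psi=0$, It\^o's formula gives on $B_i$
\begin{equation}\label{eq:ito}
N_t=\psi(t,R_t)-\psi(t_0,R_{t_0})-\frac12\int_{t_0}^t(v^i_s-v_0)\,\partial_x^2\psi(s,R_s)\md s.
\end{equation}
For $t\le\theta$ this implies the deterministic bounds
\begin{equation}\label{eq:beta}
|N_t|\le C(T-t)^{-1/2},\qquad|\beta_t|\le C\eps(T-t)^{-1/2}\le\sqrt\delta.
\end{equation}
Thus on $B_i$ neither $X$ nor $Y$ reaches another face before $\theta$, or before $T$ if $\cO$ holds. Also $\ell_i(Y_t)=R_t-\beta_{t\wedge\theta}$. It follows that $\theta=S$ and $R_\theta=\beta_\theta\wedge0$ on $A$, while $\theta<S$ on $B\setminus A$.

Lemma~\ref{lem:weight} applies to $\theta$ and $A$. Since $|G_\theta-g_0|\le\kappa$ and $|v^i_\theta-v_0|\le\kappa$, it gives
\begin{equation}\label{eq:Dup}
E[\Delta^2]\le C\Lambda,\qquad E[\gamma_j(g_0)\Delta^2]\le\bigl(\Upsilon_j^2+C\kappa+o(1)\bigr)\Lambda.
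\end{equation}

\emph{Step 2: $N_\theta$ is close to $\Delta$.} We show that
\begin{equation}\label{eq:close}
\|N_\theta-\Delta\|_2\le\bigl(C_r\kappa+o(1)\bigr)\sqrt\Lambda.
\end{equation}
Let $t=T-s$ with $s\in(0,T]$. If $L^2x^2\le T$, then Lemma~\ref{lem:ruin}(b) and \eqref{eq:K} give
\[
P(\tau>t,\ \rho_t\le x)\le2P(t<\tau\le t+L^2x^2)\le C(s+x^2).
\]
The final bound is trivial for larger $x$. Integrating it, we obtain
\begin{equation}\label{eq:near}
E\bigl[e^{-r\rho_t^2/(4s)};\,\tau>t\bigr]\le C_rs.
\end{equation}
On $B\cap\{\tau>t\}$ we have $|R_t|\ge\rho_t$, and hence
\[
\psi(t,R_t)\le Cs^{-1/2}e^{-r\rho_t^2/(4s)},\qquad|\partial_x^2\psi(t,R_t)|\le Cs^{-3/2}e^{-r\rho_t^2/(4s)}.
\]
We now estimate the terms of \eqref{eq:ito} at time $\theta$.

By \eqref{eq:near}, $\psi(t_0,R_{t_0})\1_B$ is bounded in $L^2$. So is $\psi(\theta,R_\theta)\1_{B\setminus A}$, because on $B\setminus A$ either $\theta=t_1<\tau$ or $\cO$ fails. On $A$, \eqref{eq:beta} gives $R_\theta^2/(T-\theta)\le C\eps^2/u^2$, so $\psi(\theta,R_\theta)=(1+o(1))\Delta$. Finally, put $\phi_t=|\partial_x^2\psi(t,R_t)|\1_{B\cap\{t<\theta\}}$. Then $\int_{t_0}^t\phi_{t'}\md t'\le Cs^{-1/2}$ and $E[\phi_t]\le C_rs^{-1/2}$. Hence
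\[
E\Bigl[\Bigl(\int_{t_0}^{t_1}\phi_t\md t\Bigr)^2\Bigr]=2E\int_{t_0}^{t_1}\phi_t\int_{t_0}^t\phi_{t'}\md t'\md t\le C_r\int_u^h\frac{\md s}s\le C_r\Lambda.
\]
As $|v^i_t-v_0|\le\kappa$ up to $\theta$, this proves \eqref{eq:close}.

Since $c\Upsilon_j<1$, it follows from \eqref{eq:Dup} and \eqref{eq:close} that, for $\kappa$ small in terms of $c$ and $r$,
\begin{equation}\label{eq:cost}
\eps^2E[\gamma_j(g_0)N_\theta^2]<\delta^2.
\end{equation}

\emph{Step 3: a lower bound on $\Delta$.} Let $s=T-\theta$. On $A$, Lemma~\ref{lem:ruin}(b) and \eqref{eq:beta} give $P(\tau>\theta+\kappa s\,|\,\cF_\theta)\le C\eps/(\sqrt\kappa\,s)$. Therefore
\begin{equation}\label{eq:back}
E\Bigl[\frac{\1_{\{\tau\le t_1\}}}{T-\tau}\Bigm|\cF_\theta\Bigr]\le\frac1{(1-\kappa)s}+\frac{C\eps}{\sqrt\kappa\,su}\le\frac{1+2\kappa+o(1)}s.
\end{equation}
Let $U_r$ be the open set of triples $(x,a,g)$ such that $|a|<1/(2r)$ and, for some $i$, $\ell_i(x)>-r/2$ and $\ell_k(x)<-4r$ for $k\ne i$. Define $w=(\gamma_j(g)\wedge2)/(\la n_i,an_i\ra\vee\lambda)$ on $U_r$, and $w=0$ elsewhere. Then $w$ is lower semicontinuous, and $\Upsilon_{j,r}^2:=\frac2\pi\fm(w)\to\Upsilon_j^2$ as $r\to0$.

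On $\cO\cap\{t_0<\tau<t_1,\ \Xi\in U_r\}$ the event $A$ holds, and $\gamma_j(g_0)/v_0\ge w(\Xi)-C\kappa$. Combining \eqref{eq:back}, \eqref{eq:log} and \eqref{eq:osc}, we obtain
\begin{equation}\label{eq:Dlow}
E[\gamma_j(g_0)\Delta^2]\ge\bigl((1-2\eta)\Upsilon_{j,r}^2-C\kappa-o(1)\bigr)\Lambda.
\end{equation}

\emph{Step 4: continuous perturbations.} Let $j=1$ and write $\beta=\beta_\theta$. By \eqref{eq:cost}, $E[[X-Y]_T]=E[\beta^2]<\delta^2$. Off $B$ we have $Y=X$. On $(B\setminus A)\cap\cO$ we have $S>t_1$, and Lemma~\ref{lem:outer} controls the contribution of this event. On $A\cap\cO$, the identity $R_\theta=\beta\wedge0$ gives
\[
\1_{\{\tau'>T\}}-\1_{\{\tau>T\}}=\operatorname{sgn}(\beta)\,\1\Bigl\{\max_{[\theta,T]}(R-R_\theta)<|\beta|\Bigr\}.
\]
The last indicator lies between those of $\{\bar W_{(v_0\pm\kappa)s}<|\beta|\}$. By \eqref{eq:bm} and $\beta^2/s\le C\eps^2/u^2$, the conditional probabilities of both events differ from $|\beta|\Delta$ by at most $(C\kappa+o(1))|\beta|\Delta$. Moreover $|G(X)-g_0|\le\kappa$ on $\cO$, and $E[|\beta|\Delta]\le C\delta\sqrt\Lambda$. Together with \eqref{eq:split} and \eqref{eq:osc}, this gives
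\begin{equation}\label{eq:gain}
E[f(Y)-f(X)]\ge E[g_0\beta\Delta]-\bigl(C\kappa+C\sqrt\eta+o(1)\bigr)\delta\sqrt\Lambda.
\end{equation}
We have $g_0\beta\Delta=\eps g_0^2N_\theta\Delta$. By \eqref{eq:close} and \eqref{eq:Dlow}, we conclude that
\begin{equation}\label{eq:final}
\liminf_{\delta\to0}\frac{E[f(Y)-f(X)]}{\delta\sqrt\Lambda}\ge c(1-2\eta)\Upsilon_{j,r}^2-C_r\kappa-C\sqrt\eta.
\end{equation}
The process $Y$ is a stochastic integral against $X$, so Proposition~\ref{prop:dense} gives $V(\delta)\ge E[f(Y)]$. We let $\kappa\to0$, then $r,\eta\to0$ and $c\uparrow1/\Upsilon_1$. This proves Theorem~\ref{thm:main}.

\emph{Step 5: adding a jump.} Let $j=2$, and let $\xi$ be a standard exponential variable independent of $X$. On $A_+=A\cap\{g_0>\kappa,\ \beta>0\}$ we define, for $t\ge\theta$,
\[
H_t=\Bigl(\max_{[\theta,t]}R-(1-\kappa)\beta\Bigr)^+,\qquad J_t=H_t\wedge\beta\xi-\beta\1_{\{H_t\ge\beta\xi\}}.
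\]
Elsewhere $J=0$. Enlarge the filtration progressively by the time at which $H/\beta$ reaches $\xi$. Then $X$ remains a martingale, and $-J/\beta$ is the compensated indicator of that time. Hence $J$ is a martingale with $[J]_T\le\beta^2$. We replace $Y$ with $Y-Jn$. By \eqref{eq:cost}, the cost is at most $E[\beta^2(1+\1_{A_+})]<\delta^2$.

As long as $H_t<\beta\xi$, we have $\ell_i(Y_t)=R_t-\beta-H_t\le-\kappa\beta$. On $\cO$ we also have $|M_t|\le\beta+\kappa$ during this time, so $Y$ reaches no other face. Thus, on $A_+\cap\cO$,
\[
\bar W_{(v_0+\kappa)s}<(1-\kappa+\xi)\beta\quad\text{implies}\quad\tau'>T.
\]
By \eqref{eq:bm} and dominated convergence in $\xi$, the event on the left has conditional probability at least $(2-C\kappa-o(1))\beta\Delta$. On $A_+\cap\cO$ we also have $\tau\le T$ and $G(X)\ge g_0-\kappa>0$. Nothing has changed outside $A_+$. Hence \eqref{eq:gain} holds with $E[g_0\beta\Delta(1+\1_{A_+})]$ in place of $E[g_0\beta\Delta]$. By \eqref{eq:close} and \eqref{eq:Dup},
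\[
E[g_0\beta\Delta(1+\1_{A_+})]\ge\eps E\bigl[g_0^2(1+\1_{\{g_0>\kappa\}})N_\theta\Delta\bigr]\ge\eps E[\gamma_2(g_0)\Delta^2]-\bigl(C_r\kappa+o(1)\bigr)\delta\sqrt\Lambda.
\]
This gives \eqref{eq:final} with $j=2$, and Theorem~\ref{thm:jump} follows as before.
\end{proof}

\section{Proofs of the calibrated and exact formulas}\label{sec:ext}

\subsection{Calibration}
We use the linearity of the Fokker--Planck equation in the pair formed by the density and the density times the variance. This linearity also underlies the mimicking theorem of \citet{gyo86} and the mixtures of \citet{hob13}. Here the two components are the surviving paths and the knocked-out paths.

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Write $\mathsf a=\sigma^2$ and $v=\mathsf a(T,b)$. Let $\bar q(t,\cdot)$ be the density of $X_t$, and let $q(t,\cdot)$ be its density on $\{\tau>t\}$. We use the following classical facts \citep{fri64}, applied to the log-price in the Black--Scholes case. For $t>0$, both densities are smooth and positive in the interior of their domains. The density $q$ is smooth up to $x=b$ and vanishes there. Finally, $p_\tau(t)=-\frac12\mathsf a\,\partial_xq(t,b)$, and this is positive by Hopf's lemma.

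Since $\Xi=(b,\mathsf a(\tau,b),g(b))$ on $\{\tau\le T\}$, the maturity is regular and $\Upsilon_1$ has the stated value. The upper bound follows from $V_{\rm cal}\le V$ and Theorem~\ref{thm:main}.

\emph{Step 1: the model.} Fix $c>0$ and $\varphi\in C_c^\infty(0,\infty)$, and put $\eps=c\delta/\sqrt\Lambda$. Let $\chi$ be a smooth $[0,1]$-valued function with support in $(\delta,1/\Lambda)$ and equal to $1$ on $[2\delta,1/(2\Lambda)]$. Both $\int\chi\md s/s$ and $\int\chi^2\md s/s$ are asymptotic to $\Lambda$. With $s=T-t$ and $y=(b-x)/\sqrt{vs}$, we define
\[
\Phi(t,x)=\eps\,\chi(s)\,s^{-1/2}\varphi(y).
\]
The support of $\Phi$ shrinks to $(T,b)$. Uniformly on it,
\begin{equation}\label{eq:q}
q=\frac{2p_\tau(T)}v\,y\sqrt{vs}\,(1+o(1)),\qquad\bar q=\bar q(T,b)+o(1).
\end{equation}
Let $q(t',x';t,x)$ be the transition density of $X$ killed at $b$, and set
\[
\tilde q(t,x)=q(t,x)+\frac12\int_0^t\!\!\int\partial_x^2\Phi(t',x')\,q(t',x';t,x)\md x'\md t'.
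\]
By \eqref{eq:q}, $|\partial_x^2\Phi|\le C\eps s^{-2}\1_{\{s>\delta\}}q$. The Chapman--Kolmogorov equation then gives $|\tilde q-q|\le C(\eps/\delta)q=o(1)q$. Consequently
\[
\mathsf a^0=\mathsf a+\frac\Phi{\tilde q},\qquad\mathsf a^1=\mathsf a-\frac\Phi{\bar q-\tilde q}
\]
are smooth, equal to $\mathsf a$ off the support of $\Phi$, and equal to $v+o(1)$ on it. Let $Y$ be driven by the same Brownian motion as $X$, with diffusion coefficient $\sqrt{\mathsf a^0}$ until $\tau'$ and $\sqrt{\mathsf a^1}$ afterwards. Both $X$ and $Y$ generate the Brownian filtration, so their joint law is bicausal.

\emph{Step 2: the marginals.} By Duhamel's formula,
\[
\partial_t\tilde q=\tfrac12\partial_x^2(\mathsf a\tilde q+\Phi)=\tfrac12\partial_x^2(\mathsf a^0\tilde q),\qquad\tilde q(t,b)=0,
\]
and $\tilde q=q$ for $t\le T-1/\Lambda$. By uniqueness of bounded solutions, $\tilde q(t,\cdot)$ is the density of $Y_t$ on $\{\tau'>t\}$.

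Fix $t_*>0$. Let $\phi$ solve $\partial_t\phi+\frac12\mathsf a^1\partial_x^2\phi=0$ on the whole state space, with smooth compactly supported terminal value at $t_*$. It\^o's formula gives
\begin{align*}
E[\phi(t_*,Y_{t_*})]-\phi(0,0)&=\frac12\int_0^{t_*}\!\!\!\int(\mathsf a^0-\mathsf a^1)\,\tilde q\,\partial_x^2\phi\md x\md t,\\
E[\phi(t_*,X_{t_*})]-\phi(0,0)&=\frac12\int_0^{t_*}\!\!\!\int(\mathsf a-\mathsf a^1)\,\bar q\,\partial_x^2\phi\md x\md t.
\end{align*}
Both $(\mathsf a^0-\mathsf a^1)\tilde q$ and $(\mathsf a-\mathsf a^1)\bar q$ equal $\Phi\bar q/(\bar q-\tilde q)$. Hence $Y_{t_*}$ and $X_{t_*}$ have the same law.

\emph{Step 3: cost and gain.} Let $\tilde\sigma_t$ be the diffusion coefficient of $Y$. By Step 2 and \eqref{eq:q},
\[
I:=E\int_0^T(\tilde\sigma_t-\sigma(t,Y_t))^2\md t=(1+o(1))\iint\frac{\Phi^2}{4v}\Bigl(\frac1{\tilde q}+\frac1{\bar q-\tilde q}\Bigr)
=(1+o(1))\frac{c^2\delta^2}{8p_\tau(T)}\int_0^\infty\frac{\varphi^2}y\md y.
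\]
The process $M$ vanishes before $T-1/\Lambda$, and $\sigma$ is Lipschitz in $x$. Therefore $\|M_T\|_2\le C\Lambda^{-1/2}\|M_T\|_2+\sqrt I$. It follows that the law of $Y$ is admissible for $V_{\rm cal}(\delta)$, for small $\delta$, provided that
\begin{equation}\label{eq:adm}
c^2\int_0^\infty\frac{\varphi^2}y\md y<8p_\tau(T).
\end{equation}

Let $\mathsf u(t,x)=\int g(z)q(t,x;T,z)\md z$ and $U(y)=P(\bar W_1<y)$. Start the diffusion at $(t,x)$ and rescale time by $s$ and space by $\sqrt{vs}$. As $s\to0$, its increments converge in law to a Brownian motion. Hence $\mathsf u=g(b)U(y)+o(1)$ uniformly on the support of $\Phi$. The definition of $\tilde q$ now gives
\[
E[f(Y)-f(X)]=\frac12\iint\mathsf u\,\partial_x^2\Phi+O(\delta)=\Bigl(\frac{c\,g(b)}{2\sqrt v}\int_0^\infty\varphi U''\md y+o(1)\Bigr)\delta\sqrt\Lambda.
\]
We have
\[
\int_0^\infty yU''(y)^2\md y=\frac2\pi\int_0^\infty y^3e^{-y^2}\md y=\frac1\pi.
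\]
Since $C_c^\infty(0,\infty)$ is dense in $L^2(\md y/y)$, the supremum of the coefficient over $(c,\varphi)$ satisfying \eqref{eq:adm} is $|g(b)|\sqrt{2p_\tau(T)/(\pi v)}$.
\end{proof}

\subsection{Reduction to optimal stopping}
As in \citet{bbhk20}, we describe a martingale by its terminal value. Here that value is taken at the exit time.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take a bicausal coupling of $\mu$ with some $\nu\in\scrM(\cX)$, and put $\theta=\tau'\wedge T$. Then $Y_\theta\in\Gamma_\theta$, and
\[
f(Y)=(g\1_D)(Y_\theta)\le g_k(\theta,X_\theta+y)+k|M_\theta-y|^2,\qquad E[|M_\theta-y|^2]\le\|M_T\|_2^2+|y|^2.
\]
By causality, $t\mapsto P(\theta\le t\,|\,X)$ is adapted to $X$. Its quantiles are stopping times of $X$, so $E[g_k(\theta,X_\theta+y)]$ is an average of values of such stopping times. This proves the inequality $\le$ in \eqref{eq:exact}.

For the converse we work in the filtration of $X$. Call $(\theta,Z)$ a \emph{pair} if $\theta\le T$ is a stopping time, $Z\in L^2(\cF_\theta)$ and $Z\in\Gamma_\theta$. Call it \emph{delayed} if $\theta\ge t$ for some constant $t>0$. If $(\theta,Z)$ is a pair, then $(\theta\vee t,Z)$ is a delayed pair for $t\in(0,T)$.

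Each $\cF_t$ with $t>0$ is atomless, since $\int a^{-1/2}\md X$ is a Brownian motion. Two pairs with stopping times at least $t$ can be pasted along any event in $\cF_t$. By Lyapunov's convexity theorem, the vectors
\[
\bigl(E[Z],\ E[|Z-X_\theta|^2],\ E[(g\1_D)(Z)]\bigr)
\]
of delayed pairs therefore form a convex set. Hence
\[
\phi(z,e)=\sup\bigl\{E[(g\1_D)(Z)]:(\theta,Z)\text{ delayed},\ E[Z]=z,\ E[|Z-X_\theta|^2]\le e\bigr\}
\]
is concave, bounded above, and nondecreasing in $e$. It is finite near $(0,\delta^2)$, as we see by stopping $X+z$ when it leaves $D$ or at $T$, and delaying slightly. So $\phi$ is continuous at $(0,\delta^2)$ and has a supergradient $(\xi,k_0)$ there, with $k_0\ge0$. Letting the delay tend to $0$, we find that every pair satisfies
\[
E[(g\1_D)(Z)]\le\phi(0,\delta^2)+\la\xi,E[Z]\ra+k_0\bigl(E[|Z-X_\theta|^2]-\delta^2\bigr).
\]
Let $k>k_0$ and $y=-\xi/(2k)$. Since $E[X_\theta]=0$, we obtain
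\[
k(\delta^2+|y|^2)+E\bigl[(g\1_D)(Z)-k|Z-X_\theta-y|^2\bigr]\le\phi(0,\delta^2)+(k-k_0)\delta^2.
\]
The supremum defining $g_k$ can be taken over countable dense subsets of $D$ and $\partial D$. Near-maximizers $Z$ can thus be chosen $\cF_\theta$-measurable, and they lie in $L^2$ because $g$ is bounded. Letting $k\downarrow k_0$ shows that the right-hand side of \eqref{eq:exact} is at most $\phi(0,\delta^2)$.

By continuity, it remains to prove $\phi(0,e)\le V(\delta)$ for $e<\delta^2$. Given a pair with $E[Z]=0$ and $E[|Z-X_\theta|^2]\le e$, set
\[
Y_t=E[Z|\cF_t]+X_t-X_{t\wedge\theta}.
\]
This is a stochastic integral against $X$, and $E[[X-Y]_T]\le e$. On $[0,\theta]$ each $\ell_i(Y)$ is a nonpositive martingale, so it stays at $0$ once it gets there. Therefore $\tau'>T$ if and only if $Z\in D$, and $f(Y)=(g\1_D)(Z)$. Proposition~\ref{prop:dense} completes the proof.
\end{proof}

\section{Auxiliary proofs}\label{sec:aux}

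\begin{proof}[Proof of Proposition~\ref{prop:dense}]
The functional $\Psi(\omega)=\max_i\max_{t\le T}\la n_i,\omega_t\ra/b_i$ is continuous and positively homogeneous, and $\{\tau>T\}=\{\Psi<1\}$. Hence $f(cY)\to f(Y)$ in $L^1$ as $c\downarrow1$. For all but countably many $c$ we have $P(\Psi(cY)=1)=0$. We may therefore assume that $f$ is almost surely continuous at $Y$.

On $[0,T]$, approximate $\Theta$ by bounded step processes $\Theta^k$ whose value on each interval $(t_l,t_{l+1}]$ is a Borel function of $X_{\cdot\wedge t_l}$ with finitely many values. We can do this so that $Y^k=\int\Theta^k\md X$ satisfies $\|Y^k_T-Y_T\|_2\to0$. After a small perturbation all the values are invertible. Let $\Theta^k$ be the identity after $T$. By induction on $l$, the path of $X$ can be recovered from that of $Y^k$ without anticipation. The two processes thus generate the same filtration, and their joint law is bicausal. For large $k$ the cost is below $\delta^2$, and $E[f(Y^k)]\to E[f(Y)]$.
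\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
For absolute continuity we freeze the volatility shortly before the exit, following the idea of \citet{fp10} and \citet{df13}. It suffices to treat the first zero $\tau_i$ of each $R^i$, because $\tau=\min_i\tau_i$. Let $\chi$ be a Lipschitz function with values in $[0,1]$ which vanishes on $[H,\infty]$, and put $\nu_0=E[\chi(\tau_i);\,\tau_i\in\cdot\,]$.

For small $x>0$, let $S$ be the first time at which $R^i=-x$. On $\{S\le H\}$, the Dambis--Dubins--Schwarz theorem gives
\[
\tau_i=\inf\Bigl\{t:\int_S^tv^i_r\md r\ge x^2\xi\Bigr\},
\]
where $\xi$ is independent of $\cF_S$ and has the law of the Brownian hitting time of $1$. Put $\hat\tau=S+x^2\xi/v^i_S$ and $\nu_x=E[\chi(S);\,\hat\tau\in\cdot\,]$. The density of $\xi$ has an integrable derivative. Hence $\nu_x$ has a density whose derivative has $L^1$ norm at most $Cx^{-2}$.

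Let $Z$ be the $\alpha/4$-H\"older norm of $a$ on $[0,H+1]$, and let $\beta=\alpha/8$. Outside an event of probability $Cx^{\beta/2}$ we have $\xi\vee Z\le x^{-\beta}$. If moreover $S\le H$, then for small $x$
\[
\hat\tau-S\le x^{2-\beta}/\lambda,\qquad|\tau_i-\hat\tau|\le Cx^{-\beta}(x^{2-\beta})^{1+\alpha/4}\le x^{2+\beta}.
\]
It follows that, for bounded Lipschitz $\phi$,
\[
|\nu_0(\phi)-\nu_x(\phi)|\le Cx^{\beta/2}\|\phi\|_\infty+x^{2+\beta}\|\phi'\|_\infty.
\]
Let $k_z$ be a smooth mollifier of width $z=x^{2+\beta/2}$. Comparing $\nu_0$ with $\nu_x$, we obtain
\[
\|\nu_0*k_z-\nu_0*k_{z/2}\|_{L^1}\le C\bigl(x^{\beta/2}+x^{2+\beta}/z+z/x^2\bigr)\le Cx^{\beta/2}.
\]
These bounds are summable along $z=2^{-l}$. The mollifications therefore converge in $L^1$, and $\nu_0$ is absolutely continuous. Since $\chi$ was arbitrary, $\tau$ has a density on $[0,\infty)$.

Now let $P_t$ be a regular conditional law of $(X_{\cdot\wedge\tau},a_\tau)$ given $\tau=t$. Choose a countable family of bounded continuous functions $w$, containing $1$, which determines weak convergence on this Polish space. Almost every $T$ is a Lebesgue point of all the functions $p_\tau(t)P_t(w)$. For such $T$, \eqref{eq:K} holds, and
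\[
s^{-1}P\bigl(T-s<\tau\le T,\ (X_{\cdot\wedge\tau},a_\tau)\in\cdot\,\bigr)\longrightarrow p_\tau(T)P_T\quad\text{weakly}.
\]
On $\{\tau\le T\}$, the mark $\Xi$ is the image of $(X_{\cdot\wedge\tau},a_\tau)$ under the continuous map $(\omega,a)\mapsto(\omega_T,a,G(\omega))$. This gives the required convergence for every $G$. Finally, by Assumption~\ref{as:reg}(ii), for almost every $T$ the limit gives no mass to points which lie on two hyperplanes.
\end{proof}

\end{document}
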